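# Graph Linearization with Random Spines

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In online graph prediction the nodes $V=\{1,\dots,n\}$ of a known connected graph $G=(V,E)$ are presented in arbitrary order, and the learner guesses the label $f_i$ of each node before seeing it. For binary labels, the difficulty of the task is measured by the *cutsize* $\Phi_G(f)$, the number of edges whose endpoints disagree. For real labels, the analogous quantity is the *energy*
$$\mathcal E_G(f)=f^\top L_Gf=\sum_{(i,j)\in E}(f_i-f_j)^2 .$$
For vector labels, squares are replaced by squared Euclidean norms.

A standard way to obtain fast predictors is to replace $G$ by a spanning tree $T$, and then $T$ by a line graph $S$ on the same nodes. Herbster, Lever and Pontil [7] list the nodes in depth-first order, which guarantees $\Phi_S(f)\le 2\,\Phi_T(f)$ for all binary $f$. We call any line graph with this property a *spine* of $T$. Cesa-Bianchi, Gentile and Vitale [4] draw $T$ uniformly at random, so that in expectation each edge is charged its effective resistance $r_{i,j}$. Linearization was later applied to weighted graphs [5], switching labels [8], and total variation denoising [11].

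For real labels one needs to control the energy of $S$. For example, suppose the learner interpolates linearly along $S$. An error $\Delta$ at distance $d$ from the closest revealed node raises the energy of the interpolant by at least $\Delta^2/d$, so these terms sum to at most $\mathcal E_S(f)$ (see [9]). Here depth-first order fails. If $T$ consists of three equal paths joined at a node, and $f$ is the distance from that node, every depth-first order has $\mathcal E_S(f)=\Omega(n)\,\mathcal E_T(f)$.

A different order, due to Sekanina [12], keeps consecutive nodes within distance three in $T$. It has been analyzed for the travelling salesman problem [1, 2, 6], and it gives $\mathcal E_S(f)\le 6\,\mathcal E_T(f)$ even when $S$ is closed into a cycle. Thus, under squared Euclidean distances, every point set has a tour costing at most 6 times its minimum spanning tree. De Berg et al. [3] lowered this factor to 5 in the plane. Equally spaced points on a line show that it cannot be below 4. The best approximation ratio we know of for such tours is $4.5$, from an algorithm of Mömke [10] whose analysis compares directly with the optimal tour.

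This paper asks how much energy a linearization must cost. For a spine drawn at random without seeing the labels, we show that the best factor valid in expectation for all trees is
$$\lambda^*=4.0034\ldots,$$
a constant defined exactly by two small matrix inequalities. The natural guess 4 is therefore false. The same constant is the supremum of the ratio of tour to spanning tree under squared Euclidean distances when the dimension is unrestricted. For a fixed spine, which must serve all labelings at once, the best factor is $3+2\sqrt2=5.828\ldots$

## 2 Linearization with a random spine

For $\tau\ge1$ put $\theta=1/\tau$ and $\mu=\tau+\theta$. A *triple* is a vector $(a,b,c)\ge0$ with $a+b+c=1/2$. Let
$$M=\begin{pmatrix}\theta&-1&-2a&0\\-1&\mu&-1-2a&-2b\\-2a&-1-2a&2\mu+4b+4c&-2+2c\\0&-2b&-2+2c&2\tau\end{pmatrix},\qquad M'=\begin{pmatrix}\mu-2b-2c&-1-c\\-1-c&\tau\end{pmatrix}.$$
Call $\tau$ *feasible* if some triple makes both matrices positive semidefinite. Let $\tau^*$ be the least feasible value, and define
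$$\lambda^*=2+\tau^*+1/\tau^* .$$
For $u=(w,x,y,z)$ and $u'=(y',z')$ we write $\Psi=u^\top Mu+2\,u'^\top M'u'$.

**Lemma 1** *We have $1.0601<\tau^*\le1.0609$. Hence $4.0034<\lambda^*<4.0035$.*

**Proof:** The feasible set is closed. Take $\tau=1.0609$ and the triple $(0.149,0.176,0.175)$. Gaussian elimination on $M$ has pivots $\theta$, $\theta$, $2.5526\ldots$ and $0.0021\ldots$, while $M'$ has positive diagonal and determinant $0.00013201$. So this $\tau$ is feasible.

Next take $u=(18,15,7,8)$ and $u'=\sqrt{160}\,(1,\,1.1)$. For every triple,
$$\Psi=967/\tau+1158.2\,\tau-1678-924(a+b+c)=967/\tau+1158.2\,\tau-2140 .$$
This is increasing for $\tau\ge1$ and negative at $\tau=1.0601$. □

**Theorem 1** *Every tree $T$ with $n\ge2$ nodes has a random spine $S$, which can be drawn in time $\mathcal O(n)$, such that for every real or vector labeling $f$,*
$$\mathbb E\,\mathcal E_S(f)\le\lambda^*\,\mathcal E_T(f).$$
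*The bound still holds if $S$ is closed into a cycle.*

The construction keeps each subtree contiguous and usually places its root at one end. The difficulty is at nodes of degree three, where a step of length three may be unavoidable. The triple determines how that step is distributed among the three directions.

**Proof:** Summing over coordinates reduces the claim to real $f$. Fix a feasible $\tau\in[1.06,17/16]$, such as $\tau^*$, and put $\lambda=2+\mu$. We prove the bound with factor $\lambda$.

*A recursion.* Root $T$ at a leaf, and let $T_v$ be the subtree of node $v$. We build a random order $S_v$ of $T_v$, calling its left end *near* and its right end *far*. If $v$ has children $1,\dots,d$, then $S_v$ concatenates $v$ and the independent blocks $S_1,\dots,S_d$, in an arrangement drawn independently of the blocks. We write $\overrightarrow{S_j}$ for a block listed from near to far, and $\overleftarrow{S_j}$ for its reverse.

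Every subtree is an interval of the final order $S$. Hence every edge of $T$ separates at most two consecutive pairs of $S$, and $S$ is a spine. Once the arrangements are drawn, one top-down pass outputs $S$.

Let $x$, $N$ and $F$ be the labels of $v$, of the near end of $S_v$ and of its far end, each minus the label of the parent of $v$. The root counts as its own parent. Set
$$p=\mathbb EN,\qquad q=\mathbb EF,\qquad \sigma=\lambda\big(x^2+\mathcal E_{T_v}(f)\big)-\mathbb E\big[\mathcal E_{S_v}(f)+N^2+F^2\big].$$
A subscript $j$ denotes the same quantities for child $j$.

Now measure labels relative to $f_v$. Let $\alpha$ and $\beta$ be the expected labels at the near and far ends of $S_v$. Let $J$ be the expected sum, over adjacent child blocks, of the product of the labels at their facing ends. Each end of a child block either faces a neighbor or is an end of $S_v$. Expanding the squares therefore gives
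$$\sigma=\sum_j\sigma_j+2J+\mu x^2-2x(\alpha+\beta),\qquad p=x+\alpha,\qquad q=x+\beta. \tag{1}$$

Call a node *special* if it has exactly two children and neither is special. Call it *ordinary* otherwise. Put
$$Q(y,z)=\mu y^2-2yz+\tau z^2=\tau y^2+\tau(z-\theta y)^2 .$$
We choose the arrangements so that, by induction from the leaves,

- (i) $\sigma\ge Q(p,q-p)$ at an ordinary node;
- (ii) $\sigma\ge\tau p^2$ at a special node without siblings;
- (iii) $\sigma\ge p^2+4(q-1.4p)^2$ at a special node with siblings.

Note that (i) implies $\sigma\ge\tau p^2$. It also implies
$$\sigma\ge p^2+(q-1.9p)^2, \tag{2}$$
because $Q(y,z)-y^2-(z-0.9y)^2\ge0.19y^2-0.2yz+0.06z^2\ge0$. Here and below, binary quadratic forms are checked by their discriminants.

*Ordinary nodes.* Place $v$ first, so that $\alpha=0$. By (1), claim (i) becomes
$$\sum_j\sigma_j+2J\ge\tau\beta^2. \tag{3}$$
This is trivial for $d=0$. For $d=1$ use $v,\overleftarrow{S_1}$. Then $J=0$ and $\beta=p_1$, so (3) holds. For $d\ge2$, reverse every child block except the last, and choose the order of the blocks as follows.

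If $d=2$, at least one child is special. By (2) and (iii), $\sigma_j\ge p_j^2+\kappa_j(q_j-\rho_jp_j)^2$, where $(\kappa_j,\rho_j)$ is $(1,1.9)$ for an ordinary child and $(4,1.4)$ for a special one. Put child $j$ last with probability proportional to $1/\rho_j$. Then $J=p_1p_2$ and
$$(\rho_1+\rho_2)\beta=\rho_1\rho_2(p_1+p_2)+\rho_2(q_1-\rho_1p_1)+\rho_1(q_2-\rho_2p_2).$$
By the Cauchy–Schwarz inequality,
$$\beta^2\le\frac{\rho_1^2\rho_2^2+\rho_2^2/\kappa_1+\rho_1^2/\kappa_2}{(\rho_1+\rho_2)^2}\,(\sigma_1+\sigma_2+2J).$$
The fraction is $0.912\ldots$ with one special child and $0.615$ with two. Both values are below $16/17$, which gives (3).

If $d\ge3$, order the children uniformly at random. Put $\delta_j=q_j-2p_j$ and
$$U(p,\delta)=p^2+\tfrac13p\delta+\tfrac25\delta^2,\qquad H(p,\delta)=2p\big((2d-3)p+(d-2)\delta\big).$$
The right sides of (2) and (iii) exceed $U$ by the nonnegative forms
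$$0.01p^2-\tfrac2{15}p\delta+0.6\delta^2\qquad\text{and}\qquad1.44p^2+\tfrac{67}{15}p\delta+3.6\delta^2 .$$
Hence $\sigma_j\ge U(p_j,\delta_j)$. With bars denoting averages over the children,
$$J=\frac1{d(d-1)}\sum_{j\ne k}p_j\big((d-2)q_k+p_k\big),\qquad\beta=2\bar p+\bar\delta .$$
Separating averages from deviations, we get
$$\sum_j\sigma_j+2J\ge(dU+H)(\bar p,\bar\delta)+\sum_j\Big(U-\frac H{d(d-1)}\Big)(p_j-\bar p,\,\delta_j-\bar\delta).$$
Let $\varepsilon=\frac13-\frac{2(d-2)}{d(d-1)}$, which lies in $[0,\frac13]$. The form in the last sum is at least $2\varepsilon p^2+\varepsilon p\delta+\frac25\delta^2\ge0$. Moreover,
$$dU+H-\tfrac{17}{16}(2p+\delta)^2=\big(4.75p^2-1.25p\delta+0.1375\delta^2\big)+(d-3)\big(5p^2+\tfrac73p\delta+\tfrac25\delta^2\big)\ge0 .$$
This proves (3).

*Special nodes.* Write $y_j=p_j$ and $z_j=q_j-p_j$. Given a triple, use the following arrangements for each of $(j,k)=(1,2)$ and $(j,k)=(2,1)$.

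| arrangement | probability | $J$ | $\alpha$ | $\beta$ |
|---|---|---|---|---|
| $\overrightarrow{S_j},\,v,\,\overleftarrow{S_k}$ | $a$ | $0$ | $y_j$ | $y_k$ |
| $v,\,\overleftarrow{S_k},\,\overrightarrow{S_j}$ | $b$ | $y_ky_j$ | $0$ | $y_j+z_j$ |
| $v,\,\overleftarrow{S_k},\,\overleftarrow{S_j}$ | $c$ | $y_k(y_j+z_j)$ | $0$ | $y_j$ |

Substitute $y_{1,2}=y\pm y'$ and $z_{1,2}=z\pm z'$. Averaging over the table gives
$$\alpha=2ay,\qquad\beta=y+2bz,\qquad J=2(b+c)(y^2-y'^2)+2c(yz-y'z').$$
Both children satisfy (i). So (1) yields, for every real $w$,
$$\sigma+\theta w^2-2wp\ge\Psi. \tag{4}$$

If $v$ has no siblings, use a triple that makes $\tau$ feasible. Then $\Psi\ge0$, and $w=\tau p$ gives (ii).

If $v$ has siblings, use the triple $(0.18,0.12,0.2)$ and take $w=0$. Replacing $\mu$ by $2$ and $\tau$ by $1.06$ can only decrease $\Psi$. It leaves $M'$ positive semidefinite, since $1.36\cdot1.06>1.2^2$. Therefore
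$$\sigma\ge2x^2-2.72xy-0.48xz+5.28y^2-3.2yz+2.12z^2 .$$
Since $p=x+0.36y$ and $q=x+y+0.24z$, the right side equals
$$p^2+4(q-1.4p)^2+(0.6x-1.544y+0.24z)^2+\big(1.7824y^2-3.4112yz+1.832z^2\big).$$
The last form is nonnegative, which proves (iii).

*The root.* The root is ordinary, so $\sigma\ge0$. There $x=N=0$, and $F^2$ is the cost of closing $S$ into a cycle. This is the claimed bound. □

The theorem combines directly with the method of [4]. A uniformly random spanning tree of $G$ contains the edge $(i,j)$ with probability $r_{i,j}$. Its random spine therefore satisfies
$$\mathbb E\,\mathcal E_S(f)\le\lambda^*\sum_{(i,j)\in E}r_{i,j}(f_i-f_j)^2$$
for all real $f$, and it retains the factor 2 for binary labels.

The matching lower bound holds for all line graphs, whether or not they are spines.

**Theorem 2** *For every $\lambda<\lambda^*$ there are a tree $T$ and an injective vector labeling $f$ such that $\mathcal E_S(f)>\lambda\,\mathcal E_T(f)$ for every line graph $S$ on the nodes of $T$. Consequently, for every distribution over these line graphs, some real labeling $g$ has $\mathbb E\,\mathcal E_S(g)>\lambda\,\mathcal E_T(g)$.*

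The tree repeats one planar configuration, which we obtain from the minimality of $\tau^*$. Set $\tau=\tau^*$. Expanding the matrices shows that $\Psi=W-2aA-2bB-2cC$, where
$$\begin{aligned}W&=\theta w^2-2wx+\mu x^2+2Q(y,z)+2Q(y',z'),\\ A&=4xy+2wy,\\ B&=2xy+2(y'^2-y^2)+2xz,\\ C&=2xy+2(y'^2-y^2)+2(y'z'-yz).\end{aligned}$$

**Lemma 2** *There are positive $w,x,y,z,y',z'$ such that*
$$\min\{A,B,C\}\ge W,\qquad y'\ge y,\qquad z'\ge z,\qquad 2(z^2+z'^2)\ge w^2 .$$

**Proof:** No triple makes both matrices positive definite, since a smaller $\tau$ would then be feasible. Separate the convex set of pairs $(M,M')$ from the open cone of positive definite pairs. This gives positive semidefinite $X,X'$, not both zero, with $\operatorname{tr}(MX)+2\operatorname{tr}(M'X')\le0$ for every triple.

For a triple that makes $\tau^*$ feasible, the ranges of $X$ and $X'$ must then lie in the kernels of $M$ and $M'$. These two matrices are irreducible and have nonpositive off-diagonal entries. By the Perron–Frobenius theorem, each kernel is trivial or spanned by a positive vector. Hence $X=uu^\top$ and $X'=u'u'^\top$, where each of $u,u'$ is positive or zero. Also, the second row of $M'u'=0$ gives $\tau z'\ge y'$. Since $\Psi\le0$ for every triple, $\min\{A,B,C\}\ge W$.

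We have
$$W\ge\theta x^2+\theta(w-\tau x)^2+2\tau(y^2+y'^2),$$
$$A=2(2+\tau)xy+2(w-\tau x)y\le\theta x^2+\theta(w-\tau x)^2+\tau\big((2+\tau)^2+1\big)y^2 .$$
Thus $A\ge W$ implies $y'\le2.1y$. In particular $u\ne0$.

Next use $C\ge W$, together with $2xy\le\theta x^2+1.1y^2$ and $Q(y,z)\ge2y^2-2yz+z^2$. This gives
$$4.9y^2-2yz+2z^2\le-2y'^2+6y'z'-2z'^2. \tag{5}$$
The left side is at least $4.4y^2$ and the right side is at most $2.5y'^2$. Hence $y'\ge y>0$, and $z'\ge y/2$. If $z>z'$, replacing $z$ by $z'$ decreases the left side of (5), so
$$4.9y^2+2y'^2\le(2y+6y')z'-4z'^2\le(y+3y')^2/4 .$$
This says $4.65y^2\le1.5yy'+0.25y'^2$, which contradicts $y'\le2.1y$. So $z'\ge z$.

Finally take the triple $(0.1,0.2,0.2)$, and replace the entries $(\mu,\tau,\theta)$ in both matrices by $(2,\frac65,\frac45)$. Then $M'$ is positive semidefinite, and $5M$ has leading minors $4,15,206,140$. The replacement thus changes $\Psi$ from nonpositive to nonnegative. Since $\mu\ge2$, it follows that
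$$2\big(\tfrac65-\tau\big)(z^2+z'^2)\ge\big(\theta-\tfrac45\big)w^2 .$$
As $\theta-\frac45\ge\frac65-\tau>0$, the last claim follows. □

**Proof of Theorem 2:** The *increment* $\xi_e$ of an edge of a rooted tree is the label of its lower endpoint minus that of its upper endpoint. A *fork* has six edges: a path of two edges above a branching node, and two paths of two edges below it. From top to bottom, give them the increments
$$(w,0),\qquad(x,0),\qquad(y,\pm y'),\qquad(z,\pm z'),$$
with the numbers of Lemma 2 and one sign for each branch.

Stack $h$ generations of forks, letting each bottom edge be the top edge of a new fork. Each new fork is rescaled to match that edge. Its second coordinate axis is a fresh direction, orthogonal to all those used before. Continue each bottom edge of the last generation, with increment $\xi$, by a tail with increments $\theta\xi,\theta^2\xi,\dots,\theta^m\xi$. Finally, glue $K$ copies of this tree at their top nodes, in mutually orthogonal subspaces. This defines $T$ and $f$.

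We claim that any two increments on a path of $T$, oriented along that path, have nonnegative inner product. Within a fork this follows from positivity, $y'\ge y$ and $z'\ge z$. Any increment below a bottom edge $e$ is a positive multiple of $\xi_e$ plus a combination of directions introduced below $e$. This reduces all other pairs in one copy to pairs in a fork or to parallel vectors. Different copies are orthogonal. The claim follows, and it shows that $f$ is injective.

Consider any cycle through all the nodes, and call its edges *jumps*. A jump *uses* the edges on the path of $T$ between its endpoints. Let $c_e$ count the jumps using $e$, and let $c_{e,e'}$ count those using both $e$ and $e'$. By the claim, the energy of the cycle is
$$\sum_ec_e\|\xi_e\|^2+2\sum_{\{e,e'\}}c_{e,e'}\,|\langle\xi_e,\xi_{e'}\rangle| , \tag{6}$$
where the second sum is over unordered pairs of distinct edges. Every $c_e$ is at least 2. The cycle stays connected when a node is deleted, so $c_{e,e'}\ge1$ whenever $e$ and $e'$ meet at a node of degree two.

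Now let $v$ be the branching node of a fork. For the same reason, one of the three components of $T-v$, say $Y$, is joined by jumps to both others. Let $s\in Y$ be the neighbor of $v$. One of these jumps has an endpoint in $Y\setminus\{s\}$. Otherwise both jumps at $s$ would leave $Y$, and deleting $v$ from the cycle would cut off $Y\setminus\{s\}$.

Thus the first edge of the branch $Y$ is used together with the first edge of each other branch. Its second edge is used together with one of them. If the fork has unit scale, these three pairs contribute at least $A$ to (6) when $Y$ is the upper component, and at least $B$ or $C$ otherwise. In all cases they contribute at least $W$. The three inner nodes of degree two in the fork contribute at least $2wx+4(yz+y'z')$ more. The total for the fork is at least
$$\theta w^2+\mu x^2+2\mu(y^2+y'^2)+2\tau(z^2+z'^2).$$
A tail node between increments $\xi$ and $\theta\xi$ contributes at least $2\theta\|\xi\|^2=\theta\|\xi\|^2+\tau\|\theta\xi\|^2$.

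No pair has been counted twice. Adding up, every edge receives $(2+\theta+\tau)\|\xi_e\|^2=\lambda^*\|\xi_e\|^2$, except that edges at the root lack the term $\tau$ and edges at the leaves lack the term $\theta$. By the last inequality of Lemma 2, the total energy of the top edges does not decrease from one generation to the next. So the edges at the root carry at most a fraction $1/h$ of $\mathcal E_T(f)$. The edges at the leaves carry at most a fraction $\theta^{2m}$. Every cycle therefore has energy at least
$$\big(\lambda^*-\tau/h-\theta^{2m}\big)\,\mathcal E_T(f).$$

Choose $h$ and $m$ so that this factor exceeds $\lambda$. The cost of closing a line graph into a cycle is bounded independently of $K$, whereas $\mathcal E_T(f)$ is proportional to $K$. Taking $K$ large proves the first statement. For the second, take expectations and let $g$ be a suitable coordinate of $f$. □

**Corollary 1** *Give each pair of points its squared Euclidean distance as cost. Over finite point sets in all dimensions, the supremum of the ratio between the cheapest tour and the minimum spanning tree is $\lambda^*$. In every dimension, a randomized polynomial-time algorithm finds a tour of expected cost at most $4.0035$ times the optimum.*

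**Proof:** For the upper bound, apply Theorem 1 to a minimum spanning tree, labeling each point by its position. The point sets of Theorem 2 give the lower bound. For the algorithm, run the construction with $\tau=1.0609$ and the rational triple in the proof of Lemma 1. The optimal tour costs at least as much as the minimum spanning tree. □

## 3 Linearization with a fixed spine

If the labels may be chosen after seeing $S$, the inequality must hold for one spine and all $f$. The optimal factor is then larger.

**Theorem 3** *Every tree $T$ has a spine $S$ with $\mathcal E_S(f)\le(3+2\sqrt2)\,\mathcal E_T(f)$ for all real $f$. For every smaller factor, some tree has no such spine.*

The upper bound is attained by Sekanina's order. The number $3+2\sqrt2$ is also the known bound on the Laplacian eigenvalues of trees of maximum degree three [13]. The tree $D$ in the proof below explains the connection.

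**Proof:** Use the recursion (1) with $\lambda=3+2\sqrt2$, $\mu=\lambda-2$, and the arrangement $v,\overleftarrow{S_1},\dots,\overleftarrow{S_d}$ at every node. We prove (i) at all nodes, now with $Q(y,z)=\mu y^2-2yz+\tau z^2$ and $\tau=1+\sqrt2$. Again it suffices to check (3).

Put $y_j=p_j$, $z_j=q_j-p_j$ and $y_0=0$. Then $J=\sum_jy_{j-1}(y_j+z_j)$ and $\beta=y_d$. Minimizing over $z_j$ gives
$$Q(y_j,z_j)+2y_{j-1}(y_j+z_j)\ge\tau(y_j^2-y_{j-1}^2)+(y_j+\sqrt2\,y_{j-1})^2 .$$
Summing over $j$ proves (3). The upper bound follows at the root as before.

For the lower bound, let $\lambda=3+2\sqrt2-2\varepsilon$ with $0<\varepsilon<1$. Let $T$ be a complete $d$-ary tree whose degree and depth are large in terms of $\varepsilon$. Suppose a spine $S$ satisfies $\mathcal E_S(f)\le\lambda\,\mathcal E_T(f)$ for all $f$, and call its edges jumps. Choose a child $r$ of the root such that $T_r$ contains neither end of $S$. Since $S$ is a spine, every subtree $T_v\subseteq T_r$ is an interval bounded by two jumps.

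Let $D$ be the graph on the $|T_r|+1$ jumps meeting $T_r$ in which each $v\in T_r$ joins the two jumps bounding $T_v$. For $f=\sum_{v\in T_r}x_v\mathbf 1_{T_v}$, the map from $(x_v)$ to the differences of $f$ along $S$ is an oriented incidence matrix of $D$. This map is injective and $D$ has $|T_r|$ edges, so $D$ is a tree. Since $\mathcal E_T(f)=\sum_vx_v^2$, the largest Laplacian eigenvalue of $D$ is at most $\lambda$.

As $D$ is bipartite, the Perron–Frobenius theorem gives a positive vector $\phi$ with $\sum_{e'\sim e}(\phi_e+\phi_{e'})\le\lambda\phi_e$ for each jump $e$. If $v$ joins $e$ and $e'$, say that $v$ puts *load* $1+\phi_{e'}/\phi_e$ on $e$. Each jump carries total load at most $\lambda$. The two loads $\ell,\ell'>1$ of a node satisfy $(\ell-1)(\ell'-1)=1$.

We claim that if $v\in T_r$ has height $k\ge1$, its proper descendants put total load at least $\omega_k=1+(k-1)\varepsilon$ on one of the jumps bounding $T_v$. This is impossible for large $k$, so the claim completes the proof. It holds for $k=1$, because some end of the interval $T_v$ is a child of $v$.

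Let $v$ have height $k+1$. At least $d/2$ child intervals lie on the same side of $v$. Number them from the outside in. Let $g_j$ and $g_j'$ be the total loads that the $j$-th child subtree puts on its outer and inner jumps. Then $1<g_j\le\lambda$ and $g_j'+g_{j+1}\le\lambda$.

Suppose $g_j\le\omega_k+\varepsilon$. As this is below $1+\omega_k$, the load given by the induction hypothesis falls on the inner jump. The child itself puts at least $1+1/(g_j-1)$ there. Hence
$$g_{j+1}\le\lambda-\omega_k-1-\frac1{g_j-1}\le g_j+\lambda+\varepsilon-\Big(3+2(g_j-1)+\frac1{g_j-1}\Big)\le g_j-\varepsilon .$$
If $g_1\le\omega_k+\varepsilon$, the loads would therefore drop by $\varepsilon$ at every step, which is impossible for large $d$. So $g_1>\omega_{k+1}$, as claimed. □

Two questions remain open. The lower bound of Theorem 3 uses the spine property, and we do not know whether a fixed line graph that gives up the factor 2 for cuts can do better. Also, Theorem 2 uses unbounded dimension. In the plane, our results only place the worst ratio of tour to spanning tree between $4$ and $\lambda^*$.
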